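# Robust Learning from One Minority Example: The Implicit Bias and Optimal Pace of Progressive Data Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive Data Expansion (PDE) trains on a small balanced set and then adds the remaining data in stages. Its final objective is ordinary empirical risk on imbalanced data, so it is unclear why it should resist spurious correlations. We prove that in networks where features compete through a softmax, the timing of the data alone can remove a spurious feature permanently. For a gated network and for a one-layer attention model, PDE converges to the maximum-margin classifier of the core features, as if the spurious features had been deleted. The result holds for any separable core task whose margin shrinks gradually across stages, and one minority example is enough. We also determine how fast the data can be added. For the gated network on $N$ majority and $n$ minority examples with orthogonal cores, a fixed number $K$ of expansions requires a training budget of $\exp(\Theta((N/n)^{1/(2K)}))$. With a polynomial budget, $(1+o(1))\ln(N/n)/\ln\ln N$ expansions are necessary and sufficient. Subsampling, group-balanced reweighting and exact worst-group minimization all need $\Omega(N/\ln^2N)$ minority examples to reach small worst-group loss on the same problem.

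## 1 Introduction

A classifier can fit most of its training set through a feature, such as an image background, that agrees with the label only on the majority of examples. It then fails on the minority. The usual remedies discard majority examples or give minority examples more weight (Sagawa et al., 2020a,b).

Deng et al. (2023) proposed a remedy that changes only *when* each example enters training. Their algorithm, PDE, fits a balanced warm-up set and then enlarges it gradually. The pace matters: in their synthetic experiment, worst-group accuracy is 93% with gradual expansion and 74% when everything is added at once. Their theory treats the failure of empirical risk minimization (ERM) and the initial cancellation of the spurious gradient on balanced data. The expansion stage is supported by experiments and an informal argument about momentum.

That stage is the puzzling part. After the last expansion the algorithm is ERM, and for a linear classifier on separable data the limit of ERM does not depend on what came before (Soudry et al., 2018). This leads to our question: *Can the pace at which data arrive permanently decide which feature a network uses, and how slow must that pace be?*

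We answer both parts for networks that divide their attention between a core patch and a spurious patch. The warm-up does not have to learn the core task. Merely memorizing two examples through their core patches moves some attention off the spurious patch. This protects a somewhat larger batch, fitting that batch moves more attention, and the process repeats. A batch that is too large reverses it. Our contributions are as follows.

- **An end-to-end guarantee (Theorem 3.2).** PDE converges to the core-only maximum-margin classifier of the full training set.
  - It needs no momentum, reweighting, regularization or early stopping.
  - Outside the warm-up pair, the spurious patches are arbitrary and may predict the labels perfectly.
- **A lower bound (Theorem 2.5).** We bound how many majority examples the core pathway can learn when they are handled in $K$ blocks. The bound allows adaptive weights and any stopping time.
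- **Tight consequences (Section 4).** Together, the theorems determine the optimal number of expansions, including its leading constant. They also separate PDE from the standard remedies: one minority example against nearly linearly many.

## 2 Why Does Adding the Data Too Quickly Fail?

We first set up the training dynamics, the data and the networks, and then state the lower bound. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Weighted Empirical Risk Minimization

Let $\ell(m)=\ln(1+e^{-m})$, and let $m_i=y_if(x_i,s_i)$ be the margin of example $i$. The parameters $W$ start at zero and follow

$$\dot W=-\sum_i\omega_i(t)\,\nabla_W\ell(m_i),\qquad \omega_i(t)\ge0. \tag{1}$$

The weights describe the learning rate, any reweighting, and which examples are present. They may depend on the whole trajectory so far. The **budget** of a run is $\int\sum_i\omega_i\,dt$. For gradient flow on an average loss, the budget is the training time.

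### 2.2 Data with a Core Patch and a Spurious Patch

**Definition 2.1 (Data model).** An example consists of a core patch $x$ with $\|x\|\le1$, a spurious patch $s$, and a label $y\in\{\pm1\}$. The cores of the training set $S$ are linearly separable. For $S'\subseteq S$, let

$$V(S')=\min\{\|u\|^2:\ y_i\langle u,x_i\rangle\ge1\text{ for all }i\in S'\},$$

and let $u^*_{S'}$ be the minimizer.

Thus $V$ is the inverse squared margin of the core task, and $u_S^*$ is the classifier of an oracle that deletes the spurious patches. The lower bound uses the following instance, in which the core task has many parts and the shortcut has one.

**Definition 2.2 (Dictionary sample).** The cores, called *words*, are orthonormal, and $s_i\in\{\pm1\}$. There are $N$ majority examples with $s_i=y_i$ and $n$ minority examples with $s_i=-y_i$, where $1\le n\le N$. The *flipped test group* consists of the $N$ majority examples with $s_i$ negated.

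### 2.3 Networks That Choose Between Patches

Both of our networks have the form

$$f(x,s)=(1-p)\,\langle u,x\rangle+p\,h(v;s), \tag{2}$$

where $p\in(0,1)$ is the attention paid to the spurious patch. All parameters are trained together. A number $\beta\ge1$ bounds the strength of the spurious feature.

**Gated network.** Here $p=1/(1+e^{\theta})$ for a scalar parameter $\theta$. This is attention with a positional score, a simplification also used by Jelassi et al. (2022). The spurious pathway $h$ is any model that is $C^2$ in $v$ and satisfies $h(0;s)=0$ and $\|\nabla_vh\|\le\beta$. On the dictionary sample we take $h(v;s)=vs$, so both pathways are linear and both patches have unit norm.

**Attention network.** The input is the unordered pair $\{x,s\}$, and

$$f=\frac{e^{\langle q,x\rangle}\langle w,x\rangle+e^{\langle q,s\rangle}\langle w,s\rangle}{e^{\langle q,x\rangle}+e^{\langle q,s\rangle}}.$$

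Cores lie in a subspace $\mathcal X$. Spurious patches share a common component: $s=\mu e+\tilde s$, where $\|e\|=1$, $\tilde s\in\mathcal S$ and $\|\tilde s\|\le\beta$. The subspaces $\mathcal X$, $\mathcal S$ and $\mathbb Re$ are mutually orthogonal and unknown to the network. This model has the form (2), with $u$ the projection of $w$ on $\mathcal X$, $v=w-u$ and $h=\langle v,s\rangle$.

An input is *admissible* if it meets the conditions stated for the network in use.

### 2.4 Understanding the Training Process with Few Expansions

In this subsection the gated network is trained on the dictionary sample.

**Definition 2.3.** A run of (1) is a **$K$-block scheme** if, apart from at most $n$ exceptions, the majority examples are partitioned into at most $K$ blocks, and examples in the same block always have equal weights. The run is **non-reversing** if $v(t)\ge0$ for all $t$.

Non-reversal says that the network never learns the opposite of the spurious correlation. It can be checked from the weighting rule.

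**Lemma 2.4.** *Suppose the minority examples share a weight $\omega^-(t)$, and some $n'\ge n$ majority examples share a weight $\omega^+(t)$. Compare the per-example losses of these two sets. If*

- *$n\omega^-\le n'\omega^+$ whenever the minority loss is strictly smaller, and*
- *$\omega^-\ge\omega^+$ whenever the minority loss is strictly larger,*

*then the run is non-reversing.*

By the lemma, the following are non-reversing 1-block schemes:

- ERM and balanced subsampling;
- any time-varying group reweighting between uniform and balanced, that is, $\omega^+\le\omega^-\le(N/n)\omega^+$;
- exact GroupDRO on the majority and minority groups, which puts all weight on the worse group and splits it arbitrarily in a tie.

Likewise, a warm-up on the $n$ minority examples and $n$ majority examples, followed by $K$ expansions, is a non-reversing $K$-block scheme. This holds for all expansion sizes, stage lengths and learning rates.

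Call majority word $i$ **learned** if $y_i\langle u(t),x_i\rangle\ge1/8$ at some time $t$.

**Theorem 2.5.** *Let $K\ge1$, $T\ge\max\{N+n,16\}$ and $\Lambda=\ln T$. A non-reversing $K$-block scheme with budget at most $T$ learns at most*

$$n\cdot\min\left\{(C\Lambda^2)^K,\ \ CK^2\Lambda^5\Big(1+\frac{C\Lambda^2\ln\Lambda}{K}\Big)^K\right\}$$

*majority words.*

**Discussion.** The proofs are in Appendix B. For a given budget, the bound does not grow with $N$.

An unlearned word always has margin below $1/8$ in the flipped test group. Since $\ell(1/8)>0.63$, an average loss of at most $1/2$ on that group requires at least $N/5$ learned words.

There is also a consequence for accuracy. The margins of an unlearned word under the two values of $s$ sum to less than $1/4$. So whenever the network fits the majority examples with margin $1/4$, it misclassifies every unlearned word in the flipped group.

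## 3 A Guarantee for the Two-Stage Training Algorithm

### 3.1 Theoretical Implications

The dynamics behind Theorem 2.5 suggest how to choose the pace. Write $E=(1-p)/p$ for the odds of the core patch, $U_i=y_i\langle u,x_i\rangle$, and $\sigma_i=y_is_i$. On the dictionary sample,

$$\dot v=\frac1E\sum_i\sigma_i\dot U_i,\qquad \dot E=(1-p)\sum_i(U_i-\sigma_iv)\,\dot U_i. \tag{3}$$

Informally, adding $m$ new majority words has one of two outcomes.

- **The shortcut wins ($m\gg E$).** The weight $v$ grows faster than the new $U_i$. The terms $U_i-v$ are negative, so $E$ falls and $v$ gains a still larger advantage.
- **The core wins ($m\ll E$).** The new words reach a margin of order $\Lambda$ while $v$ hardly moves. This adds about $m\Lambda^2$ to $E$, so the next batch can be larger.

The theorem below makes the second case rigorous for general data, with $V(S')$ in place of the number of words.

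### 3.2 PDE Converges to the Core-Only Classifier

> **Algorithm 1: PDE (Deng et al., 2023), as a gradient flow without momentum**
>
> **Input:** sets $S_0\subsetneq S_1\subsetneq\dots\subsetneq S_K=S$ and a stage length $\tau$. Let $L_k=\sum_{i\in S_k}\ell(m_i)$.
>
> 1. **Warm-up stage.** Starting from zero, run gradient flow on $L_0$ for time $\tau$.
> 2. **Expansion stage.** For $k=1,\dots,K$, run gradient flow on $L_k$ for time $\tau$.
> 3. Continue on $L_K$ for as long as desired.

**Warm-up stage.** Call $S_0$ **neutral** if $v=0$ and $y_i\langle u,x_i\rangle\ge0$ for all $i\in S_0$ throughout the warm-up.

**Lemma 3.1.** *For either network, a pair $(x,s,+1)$, $(x',s,-1)$ with $\|x\|=\|x'\|$ is neutral. For the gated network on the dictionary sample, a set with equally many majority and minority examples is neutral.*

Such a pair consists of one majority example and one minority example with the same background.

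**Expansion stage.** The only requirement on the sets is that no expansion makes the core task much harder at once.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $S_0$ be neutral, and suppose $V(S_k)\le R\,V(S_{k-1})$ for all $k$, where $R\ge1$. Set $\rho=R$. If $y_iy_j\langle x_i,x_j\rangle\ge0$ for all $i,j\in S$, one may set $\rho=\sqrt R$ instead. Let*

$$\Lambda=\ln\tau,\qquad \bar K=1+\min\{K,\log_2V(S)\}.$$

*For the gated network let $\chi=\beta$. For the attention network let $\chi=1$ and assume $\mu\ge C_0\beta^2\Lambda^2$. Suppose*

$$\tau\ge\big(|S|\,V(S)\big)^4\qquad\text{and}\qquad\Lambda\ge C_0\,\chi\,\rho\sqrt{\bar K}. \tag{4}$$

*Then Algorithm 1 satisfies the following for every admissible input $(x,s)$.*

1. *At all times $t\ge(K+1)\tau$, and for all $i\in S$,*
$$p(x,s)\le\frac{C}{\Lambda^2V(S)},\qquad |p(x,s)\,h(v;s)|\le\frac{C}{\Lambda V(S)},\qquad y_if(x_i,s)\ge\frac\Lambda4.$$
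2. *As $t\to\infty$, we have $L_K\to0$ and*
$$\frac{f(x,s)}{\ln(1/L_K)}\longrightarrow\langle u_S^*,x\rangle.$$

The proofs are in Appendix C. For bounded $R$ and $\beta$, condition (4) is met by a stage length polynomial in $|S|$ and $V(S)$.

The examples need not be sorted by difficulty. For instance, when the signed correlations are nonnegative, adding $m$ examples at a time in any order gives $R\le1+m$ (Lemma E.1). This covers the fixed-size expansions used by Deng et al.

## 4 Consequences

### 4.1 The Optimal Number of Expansions

Consider the gated network on the dictionary sample. A run **succeeds** if at some time its average loss on the flipped test group is at most $1/2$.

**Corollary 4.1.** *Let $T\ge(2N)^{16}$. If $N/n\le(c\ln^2T/K)^K$, then PDE succeeds with at most $K$ expansions and budget $T$. Moreover, fix $\delta>0$ and let $N\to\infty$. Among non-reversing $K$-block schemes:*

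1. *For fixed $K$, the least minority size that allows success with budget $T$ is $\Theta_K(\lceil N/\ln^{2K}T\rceil)$.*
2. *For fixed $K$ and $n\le N^{1-\delta}$, the least budget that allows success is $\exp\big(\Theta_K((N/n)^{1/(2K)})\big)$.*
3. *For $T=N^\alpha$ with fixed $\alpha>16$, and $n\le N^{1-\delta}$, the least $K$ that allows success is*
$$(1+o(1))\,\frac{\ln(N/n)}{\ln\ln N}.$$

*PDE attains all three optima.*

The table shows the resulting requirements for a polynomial budget.

| Method | Minority examples needed |
|---|---|
| ERM, subsampling, balanced reweighting, exact GroupDRO | $\Omega(N/\ln^2N)$ |
| Warm-up, then all data at once | $\Theta(N/\ln^2N)$ |
| Warm-up, then $K$ expansions ($K$ fixed) | $\Theta(N/\ln^{2K}N)$ |
| Warm-up, then $\lceil\ln N/\ln\ln N\rceil$ expansions | $1$ |

### 4.2 Generalization on Signal-Plus-Noise Data

Let $x=\beta_c\,y\,v_c+\sqrt{1-\beta_c^2}\,\xi$, where $0<\beta_c<1$ and $\|v_c\|=1$. The noise $\xi$ is uniform on the unit sphere of a $d$-dimensional space orthogonal to $v_c$. It is drawn independently for each example, and independently of all labels and spurious patches.

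**Corollary 4.2.** *Take $N\le cd$ such examples, including two with the same spurious patch and opposite labels. Run Algorithm 1 from that pair with $\tau=N^{12}$, doubling the training set at each stage in any order. Let $N$ be large enough in terms of $\beta$. For the attention network, let $\mu$ be as in Theorem 3.2.*

*With probability at least $1-2e^{-cd}$, the limiting classifier has test error at most $\exp(-\beta_c^4dN/4)$ on every group $(y,s)$.*

The exponent involves the full sample size, even if only one example belongs to a minority group. For $\beta_c^2=d^{-3/4}$ and $N=\Theta(d)$, the worst-group error is $e^{-\Omega(\sqrt d)}$. Both corollaries are proved in Appendix D.

## 5 Related Work

**Spurious correlations.** The closest work is Deng et al. (2023), to whom the algorithm and the idea of cancellation on a balanced set are due. Qiu et al. (2024) study how shortcuts slow the learning of core features. LaBonte and Muthukumar (2026) prove that SGD on two-layer ReLU networks prefers a linear shortcut to an XOR signal. These analyses describe how training fails.

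Several limits on the remedies are also known. Reweighting often leaves the final classifier unchanged (Byrd and Lipton, 2019; Zhai et al., 2023), and subsampling is minimax optimal in some nonparametric problems (Chatterji et al., 2023). We know of no earlier guarantee for the expansion stage of PDE.

**Curriculum learning.** Abbe et al. (2023) prove an advantage for a two-phase curriculum on parities. Wang et al. (2025) analyze an easy-to-hard curriculum for compositional tasks. Cornacchia and Mossel (2023) show that curricula with boundedly many product distributions fail on Hamming mixtures, and conjecture that continuous curricula help. These curricula change the kind of example that is shown. In Corollary 4.1 the added examples are interchangeable and only their number changes, and we obtain matching bounds on the number of stages.

**Competition between pathways.** Tarzanagh et al. (2023) study token selection by attention. Varre et al. (2026) show that training values and scores together polarizes a softmax, an effect related to the feedback in (3). Huang et al. (2022) analyze competition between modalities, and Kleinman et al. (2023) show lasting effects of early training in multi-pathway networks. Our results determine how the growth of the training set selects the winning pathway.

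**Techniques.** Inequality (6) below is the perceptron argument of Novikoff (1962). Our identities for the gate resemble the balance laws of Du et al. (2018). The last step of the convergence proof adapts a standard margin argument (Ji and Telgarsky, 2019; Lyu and Li, 2020).

## 6 Conclusion

We showed that the timing of the data can make unweighted ERM converge to the classifier of an oracle that knows which features are spurious. One minority example starts the process, and each batch of majority examples protects the next. On the dictionary sample the process has an optimal pace, which PDE attains.

**Limitations and future work.** We analyze gradient flow from zero, with a linear core pathway, separate core and spurious patches, and an exactly neutral warm-up. The results do not apply to the cubic CNN of Deng et al., and we report no experiments.

The lower bound is proved only for the gated network. It concerns constant margins, so it does not rule out correct signs at vanishing margins. It also does not cover schemes that overweight the minority until $v$ becomes negative, and we have not verified non-reversal for the exponentiated-weights version of GroupDRO.

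## Appendix A. Proof Preliminaries

**Notation.** The constants $c,C$ may change from line to line, while numbered constants are fixed. We write $dX$ for $\dot X\,dt$, and $a_+$, $a_-$ for the positive and negative parts of $a$. Set

$$z_i=y_ix_i,\qquad U_i=\langle u,z_i\rangle,\qquad H_i=y_ih(v;s_i),\qquad G=\tfrac12\|u\|^2.$$

Then $m_i=(1-p_i)U_i+p_iH_i$, where $p_i=p(x_i,s_i)$. Let $g_i=\omega_i|\ell'(m_i)|$, which is at most $\omega_ie^{-m_i}$. The **mass** of example $i$ and the total mass are

$$A_i(t)=\int_0^t(1-p_i)g_i\,dt',\qquad A=\sum_iA_i.$$

Let $O(x,s)=(1-p(x,s))/p(x,s)$ and $O_i=O(x_i,s_i)$. The following notation treats the two networks together.

| Network | $E$ | $\kappa$ | $\Gamma^2$ | $\nu$ |
|---|---|---|---|---|
| Gated | $e^\theta$ | $1$ | $\beta^2$ | $0$ |
| Attention | $e^{-\mu\langle q,e\rangle}$ | $\mu^2$ | $\mu^2+\beta^2$ | $2\beta^2$ |

**Lemma A.1 (Dynamics).** *Along (1),*

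$$du=\sum_iz_i\,dA_i,\qquad dG=\sum_iU_i\,dA_i,\qquad d\ln E=\kappa\sum_ip_i(U_i-H_i)\,dA_i. \tag{5}$$

*Also $\|\dot v\|\le\Gamma\sum_i\dot A_i/O_i$. Every admissible input satisfies $|h(v;s)|\le\Gamma\|v\|$ and*

$$\Big|\ln\frac{O(x,s)}E\Big|\le Z(t):=\nu\int_0^t\sum_ip_i|U_i-H_i|\,dA_i.$$

*If only examples in $S'$ have positive weight during $[t',t]$, then*

$$A(t)-A(t')\le\sqrt{V(S')}\;\|u(t)-u(t')\|. \tag{6}$$

*Proof.* Differentiating (2) gives $\dot u=\sum_i(1-p_i)g_iz_i$ and $\dot v=\sum_ip_ig_iy_i\nabla_vh(v;s_i)$. Since $p_ig_i=\dot A_i/O_i$, the claims about $u$, $G$, $v$ and $h$ follow.

For the gated network, $O=E$ and $d\theta=\sum_ip(U_i-H_i)\,dA_i$. For the attention network,

$$dq=\sum_ip_i(U_i-H_i)(x_i-s_i)\,dA_i.$$

Taking the inner product with $-\mu e$ gives the last identity in (5). Moreover, $\ln(O/E)=\langle q,x-\tilde s\rangle$ and $|\langle x_i-s_i,x-\tilde s\rangle|\le1+\beta^2\le\nu$, which gives the bound by $Z$.

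Finally, $\langle z_i,u^*_{S'}\rangle\ge1$ implies $A(t)-A(t')\le\langle u(t)-u(t'),u^*_{S'}\rangle$. The Cauchy–Schwarz inequality gives (6). ∎

## Appendix B. Proofs of Lemma 2.4 and Theorem 2.5

On the dictionary sample, $U_i=A_i$ and $H_i=\sigma_iv$, and (3) holds. Examples with the same $\sigma_i$ and the same weights have equal masses, because their masses solve the same scalar initial value problem.

### B.1 Proof of Lemma 2.4

Use the superscripts $-$ and $+$ for the two sets, and let $\Delta=A^--A^+$. Then

$$m^--m^+=(1-p)\Delta-2pv,\qquad\dot\Delta=(1-p)(g^--g^+),$$

$$\dot v\ge p\,(n'g^+-ng^-)\ge-n'\dot\Delta/E.$$

There are three cases in which $\Delta$ or $v$ is negative.

- If $\Delta<0\le v$, the minority has the larger loss. Then $g^-\ge g^+$, so $\dot\Delta\ge0$.
- If $v<0\le\Delta$, the minority has the smaller loss. Then $ng^-\le n'g^+$, so $\dot v\ge0$.
- If both are negative, we use $\dot\Delta+E\dot v/n'\ge0$.

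Hence $D=\Delta_-+Ev_-/n'$ satisfies $\dot D\le|\dot E/E|\,D$ almost everywhere. Since $D(0)=0$, Grönwall's inequality gives $D\equiv0$. ∎

### B.2 Proof of Theorem 2.5

Define $\Phi=\ln E-1/E+1+v^2/2$. By (3),

$$\Phi(0)=0,\qquad d\Phi=\frac1E\sum_iA_i\,dA_i\ge0. \tag{7}$$

We will also use an elementary fact: if an example acquires mass $a$ during some set of times, then $\int A_i\,dA_i\ge a^2/2$ over that set.

**Lemma B.1 (Size of the parameters).** *At all times, $pv\le4\Lambda$ and $A_i\le15\Lambda$. Moreover,*

$$\sum_i\int_{\{E\le1\}}A_i\,dA_i\le32\Lambda^2. \tag{8}$$

*Proof.* Let $\pi=pv\ge0$. Direct differentiation gives

$$\dot\pi=p^2\sum_i\sigma_ig_i+vp^2(1-p)^2\sum_i(\sigma_iv-A_i)g_i\le(1+\pi^2)\sum_{\sigma_i=1}g_i.$$

Majority examples have $m_i\ge\pi$, and $(1+\pi^2)e^{-\pi}\le3e^{-\pi/2}$. Thus $\dot\pi\le3e^{-\pi/2}\sum_i\omega_i$. Integrating gives $e^{\pi/2}\le1+3T/2\le T^2$, so $\pi\le4\Lambda$.

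Whenever $E\le1$ we have $p\ge1/2$, hence $v\le8\Lambda$ and $\Phi\le32\Lambda^2$. Together with (7), this proves (8).

Now consider the mass that example $i$ acquires after $A_i$ reaches $10\Lambda$. When $E>1$ we have $m_i\ge5\Lambda-4\Lambda$, so those times contribute at most $Te^{-\Lambda}=1$. By (8), times with $E\le1$ contribute at most $3.2\Lambda$. Hence $A_i\le15\Lambda$. ∎

Let block $j$ have $N_j$ examples, each of mass $B_j$. Say that it **unlocks** at time

$$t_j=\inf\{t:\ B_j(t)\ge\max(1/8,\,v(t)/2)\},$$

which may be infinite.

**Lemma B.2 (Cost of learning a block).** *There is an absolute constant $C_1$ such that*

$$M(t)=C_1\Lambda^2\Big(n+\sum_{j:\,t_j<t}N_j\Big)$$

*has the following properties.*

1. *At all times, $E(t)\le(1+v(t)/\Lambda)\,M(t)$.*
2. *If $B_j$ first reaches $1/8$ at time $t_j'$, then $N_j\le CM(t_j')$.*

*Proof.* Let $\varphi(v)=\frac1{1+v}+\frac\Lambda{\Lambda+v}$. For $v\ge0$ we have

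$$\varphi\le2,\qquad v\varphi\le1+\Lambda,\qquad(1+v)^{-2}\le-\varphi'\le2.$$

By (3),

$$d(E\varphi(v))=\sum_i\big[\sigma_i\varphi'+(1-p)(A_i-\sigma_iv)\varphi\big]\,dA_i.$$

By Lemma B.1, every bracket is at most $C\Lambda$. So any single example contributes at most $C\Lambda^2$ over any time interval.

For a block that has not yet unlocked, the bracket is negative:

- If $v\le1/4$, then $B_j\le1/8$, and the bracket is at most $-16/25+1/4$.
- If $v>1/4$, then $B_j\le v/2$, and the bracket is at most $-(1-p)\frac{v}{2(1+v)}\le-\frac{1-p}{10}$.

In both cases it is at most $-1/20$ when $E>1$. At most $2n$ examples lie outside the blocks, and $E\varphi=2$ at time zero. Therefore

$$E\varphi(v)+\frac1{20}\sum_jN_j\int_0^{\min(t,t_j)}\mathbf 1\{E>1\}\,dB_j\le M(t).$$

Part 1 follows from $\varphi\ge\Lambda/(\Lambda+v)$.

For part 2, note that $t_j'\le t_j$. By time $t_j'$, the block has acquired mass at least $1/16$ per example either while $E>1$ or while $E\le1$. In the first case the last display gives $N_j\le320M(t_j')$. In the second case (8) gives $N_j\le C\Lambda^2$. ∎

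**The first bound.** List the learned blocks in order of $t_j'$, and put $P_j=n+N_1+\dots+N_j$. Any block that unlocks before $t_j'$ appears earlier in this list. Lemma B.2 therefore gives $P_j\le(1+C\Lambda^2)P_{j-1}$. Counting the exceptional examples as well, at most $n(1+C\Lambda^2)^K$ words are learned.

**The second bound.** We show that each large block that unlocks raises $v$ irreversibly, which limits the total growth. If no block unlocks, the bound follows directly from Lemma B.2. Otherwise let $t^*$ be the last unlocking time.

*Step 1: bounds up to $t^*$.* At time $t^*$ we have $v\le30\Lambda$, so $E\le31M\le C\Lambda^2T$ and $\Phi\le C\Lambda^2$. By (7), the bound on $\Phi$ holds throughout $[0,t^*]$.

When $E\ge1$ we have $v^2\le2\Phi$, and when $E\le1$ we have $v\le8\Lambda$. So $v\le C\Lambda$ on $[0,t^*]$, and Lemma B.2 gives

$$E(t)\le CM(t)\qquad\text{for }t\le t^*. \tag{9}$$

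*Step 2: the minority cannot undo the growth of $v$.* Let $X=15n\Lambda$. By (3) and Lemma B.1, the minority examples lower $v$ by at most $1$ in total during times with $E\ge X$.

Next consider a maximal interval of $[0,t]$ on which $E<X$. The net change of $v$ over it is nonnegative. If the interval starts at time zero, this holds because $v(0)=0$ and $v\ge0$. Otherwise it starts with $E=X$ and ends with $E\le X$, and the claim follows from the monotonicity of $\Phi$ and from $v\ge0$.

Summing over these intervals gives

$$1+v(t)\ge\sum_jN_j\int_0^t\mathbf 1\{E\ge X\}\,\frac{dB_j}{E}. \tag{10}$$

*Step 3: large blocks.* By (7),

$$\sum_i\int_0^{t^*}\mathbf 1\{E<X\}\,A_i\,dA_i\le X\,\Phi(t^*)\le Cn\Lambda^3.$$

Call a block *large* if $N_j\ge C_2n\Lambda^3$. For a sufficiently large constant $C_2$, a large block acquires mass at most $1/16$ per example while $E<X$ and $t\le t^*$. If it unlocks, it therefore acquires at least half of $B_j(t_j)$ while $E\ge X$.

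Relabel the large blocks that unlock as $1,\dots,J$ in order of $t_j$. Define

$$M_j=C_1\Lambda^2\big(n+KC_2n\Lambda^3+N_1+\dots+N_j\big),\qquad r_j=\frac{N_j}{M_{j-1}},\qquad\psi_j=1+v(t_j).$$

Then $M(t)\le M_{j-1}$ for $t\le t_j$, and $M(t)\le M_J$ for all $t$. Also $B_j(t_j)\ge\psi_j/10$. Hence (9) and (10) give

$$\psi_j\ge c_1\sum_{i\le j}r_i\psi_i$$

for an absolute constant $c_1>0$.

*Step 4: summing the growth.* Let $Y_j=1+c_1\sum_{i\le j}r_i\psi_i$, so that $Y_j\le2\psi_j\le C\Lambda$ for $j\ge1$. Then

$$Y_{j-1}=Y_j-c_1r_j\psi_j\le e^{-c_1r_j/2}\,Y_j.$$

Since $Y_0=1$, we obtain $\sum_jr_j\le C\ln\Lambda$. Pad the list with zeros to length $K$ and apply the arithmetic–geometric mean inequality:

$$M_J=M_0\prod_j(1+C_1\Lambda^2r_j)\le CKn\Lambda^5\Big(1+\frac{C\Lambda^2\ln\Lambda}K\Big)^K.$$

By Lemma B.2, every learned block has at most $CM_J$ examples. So at most $n+CKM_J$ words are learned. ∎

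## Appendix C. Proofs of Lemma 3.1 and Theorem 3.2

### C.1 Proof of Lemma 3.1

Consider the states with $v=0$ and $u$ parallel to $x-x'$. For the attention network, also require $q\perp x-x'$.

Because $\|x\|=\|x'\|$, the two examples have equal $U_i$, $p_i$ and $g_i$ in any such state. Their contributions to $\dot v$ cancel, and $\dot u$ is a positive multiple of $x-x'$. Also $\dot q$ is parallel to $x+x'-2s$, which is orthogonal to $x-x'$. These states therefore form an invariant subspace containing the initial point, and $U_i\ge0$ along the flow.

On the dictionary sample, the same argument applies to the states in which $v=0$ and all warm-up examples have equal mass. ∎

### C.2 Proof of Theorem 3.2

Write $V_k=V(S_k)$, $V=V(S)$ and $t_*=(K+1)\tau$. Stage $k$ is the interval $[k\tau,(k+1)\tau]$. The flow exists for all time because each loss is nonnegative and $C^2$.

Set $b(t)=0$ during the warm-up, and afterwards set

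$$b(t)=\Gamma^2\int_\tau^t\sum_i\frac{dA_i}{O_i}.$$

By neutrality and Lemma A.1, $|h(v;s)|\le b$ for every admissible $s$. In both networks, $\Gamma^2/\kappa\le2\chi^2$.

We will choose an absolute constant $\varepsilon\le1/10$, and then choose $C_0$ large in terms of it. In particular $\Lambda$ is large. Let $\bar t\le t_*$ be maximal such that, on $[0,\bar t]$,

$$E\ge\tfrac12,\qquad b\le\varepsilon\Lambda/\rho,\qquad Z\le\varepsilon/\rho^2. \tag{11}$$

On this interval $O_i\ge1/3$, so $1-p_i\ge1/4$. Lemmas C.1–C.3 concern times in $[0,\bar t]$, and their constants do not depend on $\varepsilon$.

**Lemma C.1 (Upper bounds).** *In stage $k$,*

$$G\le16\Lambda A+1,\qquad A\le C\Lambda V_k,\qquad G\le C\Lambda^2V_k,\qquad\int_0^t\sum_i|U_i-H_i|\,dA_i\le C\Lambda^2V_k.$$

*Proof.* If $U_i\ge0$, then $m_i\ge U_i/4-\Lambda$. Also $|S|\,t_*\le|S|^2\tau\le\tau^{3/2}$. Hence

$$\int_0^t\sum_i(U_i-16\Lambda)_+\,dA_i\le\tau^{3/2}\sup_{a\ge0}ae^{-a/4-3\Lambda}\le1.$$

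This gives $\int\sum_i(U_i)_+\,dA_i\le16\Lambda A+1$. Since $\int\sum_iU_i\,dA_i=G\ge0$, we obtain the first claim and also $\int\sum_i|U_i|\,dA_i\le32\Lambda A+2$.

By (6), $A^2\le2V_kG\le2V_k(16\Lambda A+1)$. Since $V_k\ge1$, this gives $A\le C\Lambda V_k$. The remaining claims follow, using $|H_i|\le\Lambda$. ∎

**Lemma C.2 (Each stage is fitted through the core).** *At the end of stage $k$, we have $L_k\le\ell(\Lambda/2)$, $G\ge\Lambda^2V_k/8$ and $A\ge c\Lambda V_k$.*

*Proof.* Since $|\ell'|=1-e^{-\ell}$, we have $\sum_{i\in S_k}|\ell'(m_i)|\ge1-e^{-L_k}$. By the differential form of (6),

$$-\dot L_k\ge\|\dot u\|^2\ge\frac{\dot A^2}{V_k}\ge\frac{(1-e^{-L_k})^2}{16V_k}. \tag{12}$$

At the start of the stage, $L_k\le|S|(1+\|u\|+b)\le C|S|\Lambda\sqrt{V_k}$. So $L_k\le1$ after a time of at most

$$C|S|\Lambda V^{3/2}\le C\Lambda\tau^{3/8}\le\tau/2.$$

From then on, $-\dot L_k\ge L_k^2/(64V_k)$. At the end of the stage, therefore,

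$$L_k\le128V_k/\tau\le128\tau^{-3/4}\le\ell(\Lambda/2).$$

Thus $m_i\ge\Lambda/2$ for all $i\in S_k$. Each $m_i$ is a convex combination of $U_i$ and $H_i$, and $H_i<\Lambda/2$. Hence $U_i\ge\Lambda/2$, and the definition of $V_k$ gives $G\ge\Lambda^2V_k/8$. The first bound of Lemma C.1 then gives $A\ge c\Lambda V_k$. ∎

**Lemma C.3 (The core stays large during an expansion).** *In stage $k\ge1$, let $a=A(t)-A(k\tau)$. Then*

$$G\ge\frac c{V_k}\Big(\frac{\Lambda V_k}\rho+a\Big)^2. \tag{13}$$

*Consequently, $G\ge c\Lambda^2V_k/\rho^2$ and $A\le C\rho G/\Lambda$.*

*Proof.* Lemma C.2 gives $A\ge c\Lambda V_k/R+a$, and (6) gives $G\ge A^2/(2V_k)$. This proves (13) with $\rho=R$.

If the signed correlations are nonnegative, then $\langle u(k\tau),u(t)-u(k\tau)\rangle\ge0$, because both vectors are nonnegative combinations of the $z_i$. Hence

$$G\ge G(k\tau)+\frac{a^2}{2V_k}\ge\frac{\Lambda^2V_k}{8R}+\frac{a^2}{2V_k},$$

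which proves (13) with $\rho=\sqrt R$.

Dropping $a$ from (13) gives $\sqrt{V_k}\le C\rho\sqrt G/\Lambda$. Therefore $A\le\sqrt{2V_kG}\le C\rho G/\Lambda$. ∎

**Lemma C.4 (Attention tracks the core norm).** *We have $\bar t=t_*$. On $[0,t_*]$,*

$$\max\{1,\kappa G/4\}\le E\le1+2\kappa G. \tag{14}$$

*Proof.* Let $F=E+\ln E-1$, so that $F(0)=0$. By (5),

$$dF=\kappa\sum_i\frac{1+E}{1+O_i}\,(U_i-H_i)\,dA_i.$$

By (11), each fraction is within $2\varepsilon/\rho^2$ of $1$. During the warm-up, $H_i=0$ and $U_i\ge0$ on $S_0$, so $|F/\kappa-G|\le2\varepsilon G$. In stage $k\ge1$, Lemmas C.1 and C.3 give

$$|F/\kappa-G|\le bA+\frac{2\varepsilon}{\rho^2}\cdot C\Lambda^2V_k\le C\varepsilon G.$$

Fix $\varepsilon$ so that these errors are at most $G/2$. Then $\kappa G/2\le F\le2\kappa G$. In particular $F\ge0$, so $E\ge1$ and $F/2\le E\le1+F$. This proves (14) on $[0,\bar t]$, and also $O_i\ge\kappa G/8$.

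It remains to improve the last two inequalities in (11).

*The spurious pathway.* By (13), each stage $k\ge1$ contributes at most $C\rho/\Lambda$ to $\int dA/G$. Alternatively, Lemma C.3 gives $dA/G\le(C\rho/\Lambda)\,dA/A$, and after the warm-up $c\Lambda\le A\le C\Lambda V$. Taking the better of the two estimates,

$$b\le\frac{8\Gamma^2}\kappa\int_\tau^t\frac{dA}G\le\frac{C\chi^2\rho\bar K}\Lambda\le\frac{\varepsilon\Lambda}{2\rho},$$

where the last step uses (4).

*The variation of attention across inputs.* Only the attention network has $Z\ne0$. During the warm-up,

$$Z=\frac\nu\kappa\ln E\le\frac{C\nu}\kappa(\ln\mu+\Lambda),$$

by (14), Lemma C.1 and $V\le\tau$.

Group the later stages according to the dyadic interval $[Q,2Q)$ that contains $V_k$. There are at most $\bar K$ groups. Within a group, $p_i\le1/O_i\le C\rho^2/(\kappa\Lambda^2Q)$. By Lemma C.1, the group therefore adds at most $C\nu\rho^2/\kappa$ to $Z$. Since $\bar K\rho^2\le\Lambda^2\le\mu$,

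$$Z\le\frac{C\beta^2(\ln\mu+\Lambda^2)}{\mu^2}\le\frac{C\beta^2}\mu\le\frac C{C_0\Lambda^2}\le\frac\varepsilon{2\rho^2}.$$

All three inequalities in (11) are thus strict at $\bar t$. By continuity, $\bar t=t_*$. ∎

**Proof of part 1.** A subscript $*$ denotes a value at time $t_*$. By Lemmas C.2 and C.4,

$$G_*\ge\Lambda^2V/8,\qquad A_*\ge c\Lambda V,\qquad\kappa G_*/4\le E_*\le3\kappa G_*.$$

For $t\ge t_*$ the loss is nonincreasing, so $m_i\ge\Lambda/2$ for all $i$.

Work on the maximal interval starting at $t_*$ on which $b\le\Lambda/4$. There $U_i\ge m_i\ge\Lambda/2$ and $U_i-H_i\ge U_i/2>0$. Hence $G$ and $\eta=E/E_*$ are increasing, and

$$dZ=\frac\nu\kappa\,d\ln\eta\le\frac17\,d\ln\eta.$$

Every admissible input therefore satisfies

$$\tfrac12E_*\eta^{6/7}\le O(x,s)\le2E_*\eta^{8/7}.$$

The upper bound and (5) give $d\ln\eta\ge c\,dG/(G_*\eta^{8/7})$. Integrating, $\eta^{8/7}\ge cG/G_*$. The lower bound then gives

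$$O(x,s)\ge c\kappa\,G_*^{1/4}G^{3/4}. \tag{15}$$

Using $G\ge A^2/(2V)$,

$$b-b_*\le\frac{C\chi^2V^{3/4}}{G_*^{1/4}}\int_{A_*}^\infty A^{-3/2}\,dA\le\frac{C\chi^2}\Lambda\le\frac\Lambda{10}.$$

So $b\le\Lambda/5$, and the interval is all of $[t_*,\infty)$.

Now (15) gives $p\le C/(\Lambda^2V)$, and hence $|ph|\le C/(\Lambda V)$. Finally,

$$y_if(x_i,s)\ge(1-p)\Lambda/2-C/\Lambda\ge\Lambda/4.\qquad∎$$

**Proof of part 2.** Inequality (12) remains valid after $t_*$, so $L_K\to0$. Put $\lambda=\ln(1/L_K)$. Then $U_i\ge m_i\ge\lambda-o(1)$ for all $i$. Thus $G\to\infty$, and (15) shows that $p\to0$ on all admissible inputs.

It follows that $\dot A=(1-o(1))L_K$. By (6),

$$\dot\lambda\ge\frac{\|\dot u\|^2}{L_K}\ge\frac{\|\dot u\|\,\dot A}{\sqrt V\,L_K}=(1-o(1))\frac{\|\dot u\|}{\sqrt V}.$$

Integrating gives $\|u\|\le(1+o(1))\sqrt V\lambda$.

So $u/\lambda$ is bounded, and each of its limit points satisfies the constraints of Definition 2.1 with squared norm at most $V$. By uniqueness of the minimizer, $u/\lambda\to u_S^*$. Since $h$ is bounded and $p\to0$, the claim follows. ∎

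## Appendix D. Proofs of Corollaries 4.1 and 4.2

**Proof of Corollary 4.1.** On the dictionary sample, $V(S')=|S'|$ and the signed correlations are nonnegative. Let $r=(N/n)^{1/K}$. Start from the $n$ minority examples and $n$ majority examples, and take

$$|S_k|=\min\{\lceil2nr^k\rceil,\ N+n\},$$

omitting repeated sets. Then $R\le2r$ and $\bar K\le2K$.

Take $\tau=\sqrt T\ge(2N)^8$. Condition (4) holds with $\rho=\sqrt R$ whenever $r\le c\ln^2T/K$. The budget up to the end of the last stage is at most $|S|^2\tau\le T$. Lemma 3.1 and Theorem 3.2 therefore give success.

Conversely, success requires $N/5$ learned words. The first bound of Theorem 2.5 then gives $N/n\le5(C\ln^2T)^K$. Comparing this with the sufficient condition proves parts 1 and 2. In part 2, the stated budget exceeds $(2N)^{16}$ for large $N$, and a run with budget below $2N$ is covered by applying Theorem 2.5 with $T=2N$.

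For part 3, let $K_0=\ln(N/n)/\ln\ln N$. With $K=\lceil K_0\rceil$, we have $c\ln^2T/K\ge\ln N$ for large $N$, so PDE succeeds.

Now fix $\gamma\in(0,1)$ and take $K=\lfloor(1-\gamma)K_0\rfloor$. In the second bound of Theorem 2.5, the base of the power is $(\ln N)^{1+o(1)}$ and the prefactor is polylogarithmic. So at most $n(N/n)^{1-\gamma+o(1)}=o(N)$ words are learned. This also excludes every smaller number of blocks. ∎

**Proof of Corollary 4.2.** Condition on the labels and spurious patches. By Lemma E.2, with probability at least $1-2e^{-cd}$, the Gram matrix of the vectors $y_i\xi_i$ has its spectrum in $[1/2,2]$. On this event, Lemma E.1 shows that every subset $S'$ of size $m$ satisfies

$$\beta_c^2+\frac{1-\beta_c^2}{2m}\le\frac1{V(S')}\le\beta_c^2+\frac{2(1-\beta_c^2)}m.$$

Thus $V=V(S)\le2N$, and doubling gives $R\le8$. Condition (4) holds for $\tau=N^{12}$ and large $N$. The warm-up is neutral by Lemma 3.1, so the limiting classifier is $u_S^*$.

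By Lemma E.1, $u_S^*=V\beta_cv_c+u_\perp$, where $u_\perp$ lies in the noise space and

$$\|u_\perp\|^2=V-V^2\beta_c^2\le2V^2/N.$$

A test error requires $-y\langle u_\perp,\xi\rangle\ge V\beta_c^2$. By Lemma E.2, this has probability at most $\exp(-\beta_c^4dN/4)$ for every value of $(y,s)$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1.** *Let $\bar z$ be the point of least norm in the convex hull of $\{z_i:i\in S'\}$. Then $V(S')=\|\bar z\|^{-2}$ and $u^*_{S'}=V(S')\,\bar z$. If all inner products $\langle z_i,z_j\rangle$ in $S$ are nonnegative, then adding one example of $S$ to $S'$ increases $V$ by at most $1$.*

*Proof.* The first statement is the standard duality for maximum margins. Optimality of $\bar z$ gives $\langle\bar z,z_i\rangle\ge\|\bar z\|^2$, so $\bar z/\|\bar z\|^2$ is feasible. Any feasible $u$ has $\langle u,\bar z\rangle\ge1$, so its norm is at least $1/\|\bar z\|$.

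For the second statement, let $z$ be the new signed core, and put $a=\langle u^*_{S'},z\rangle\ge0$. If $a\ge1$, then $V$ is unchanged. Otherwise, $u^*_{S'}+(1-a)z/\|z\|^2$ is feasible and has squared norm $V(S')+(1-a^2)/\|z\|^2$. For unit-norm cores, which is the setting in which this statement and the remark after Theorem 3.2 are to be read, the increase is at most $1$. For shorter cores the bound is $\|z\|^{-2}$. ∎

**Lemma E.2 (Vershynin, 2012, Theorem 5.58; Ball, 1997, Lemma 2.2).** *Let $\xi_1,\dots,\xi_N$ be independent and uniform on the unit sphere of $\mathbb R^d$.*

1. *For $t\ge0$, with probability at least $1-2e^{-ct^2}$, all singular values of the matrix $[\xi_1,\dots,\xi_N]$, where $N\le d$, lie within $(C\sqrt N+t)/\sqrt d$ of $1$.*
2. *For every unit vector $a$ and every $t\ge0$, we have $\mathbb P(\langle\xi_1,a\rangle\ge t)\le e^{-dt^2/2}$.*
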